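\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\vspace{0.1cm}\noindent\textbf{#1}:}

\begin{document}
\title{Efficient Pure Equilibria in Averaged Convex Hull Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex hull pricing (CHP) minimizes the uplift for the submitted bids, but bids are strategic. We ask whether a uniform price with uplift can make the dispatch efficient for the true costs. Our model has any number of generators, periods and buses, a convex network, and penalized imbalance. Each generator can stay idle for free, and may have and bid any nonnegative lower semicontinuous cost on a known compact operating set. We show that CHP may have no efficient pure Nash equilibrium, and that every rule which leaves idle generators unpaid has arbitrarily inefficient ones. We then average the CHP settlement over fictitious loads and add an arbitrarily small bonus. If ties follow the generators' requests, the dispatches of the pure Nash equilibria are exactly those of minimal true cost. The extra uplift is bounded independently of the number of generators, and an amount of the order of one generator's revenue is unavoidable in the worst case for rules that cover lost opportunity costs. With wider averaging, the expected excess cost in any mixed or Bayesian equilibrium is at most twice the expected uplift.
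\end{abstract}

\section{Introduction}

A day-ahead electricity market first selects the dispatch of least bid cost and then prices it. Because of start up costs, there may be no price at which all generators want to follow this dispatch, so the operator adds uplift payments. Convex hull pricing (CHP) chooses the uniform price that needs the least uplift \cite{HR,GHP,Schiro}.

This guarantee takes the bids as given. Sun and Wu \cite{SW} showed that, in a pool with equal capacities, one generator that misreports its variable cost under CHP can raise its profit to its Vickrey--Clarke--Groves (VCG) rent. Simulations suggest that convex hull prices nevertheless reduce strategic self-scheduling \cite{BE}. Two questions remain. When all generators are strategic, does CHP yield the dispatch of least \emph{true} cost? If not, can any uniform price with bounded uplift do so?

We answer both for pure Nash equilibria, when generators may bid general cost functions and the network is convex with penalized imbalance. The first answer is no, and it remains no for every rule that covers lost opportunity costs with nearly minimal uplift. The second answer is yes. We modify the CHP settlement so that the identity of \cite{SW} holds in every such market, up to a term that does not depend on the generator's cost. With ties broken by request, equilibria exist and all of them are exactly efficient. No large market limit or real load uncertainty is needed.

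Earlier designs give other guarantees. Core-selecting rules \cite{KK} use nonlinear, bidder-dependent payments, and both bidder-optimal core rules and VCG have inefficient equilibria \cite{BO}. The markup mechanism \cite{MW} is approximately efficient and asymptotically incentive compatible. The mechanism of \cite{RT} makes all nontrivial equilibria efficient, but it assumes convex costs and no network, and it replaces cost bids by other messages.

Our equilibrium argument is closest to the multibidding game of \cite{PW}, where the payments induce ties among the alternatives and the ties force efficiency. That game has no uniform price. The new step here is to reconcile this incentive with a uniform price and bounded uplift, although each generator can move the price. We also use the bids of \cite{BW} in the existence proof. Rewarding rejected offers to prevent coordination failure goes back to \cite{Tab}. Noise is used to limit price impact in \cite{FILRS}, and our averaging density comes from \cite{HT}.

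Section \ref{sec:2} gives the model and two impossibility results. Section \ref{sec:3} defines the new settlement and solves each generator's bidding problem. Section \ref{sec:4} characterizes the equilibrium dispatches and measures market power, and Section \ref{sec:5} concludes. All theorems and lemmas are proved in the Appendix.

\section{Convex Hull Pricing: The Model and Its Limits}
\label{sec:2}

There are $d$ products, such as bus--hour pairs, and a load $y\in\R^d$. Generator $i\in\{1,\dots,n\}$, which may be a whole portfolio, has a compact operating set $Z_i\subset\R^d$ that contains $0$ and is known to the operator. Its true cost $f_i$ and its bid $b_i$ are arbitrary lower semicontinuous functions from $Z_i$ to $[0,\infty]$ that vanish at $0$. This covers start up costs, minimum outputs, ramping limits and minimum run times.

The operator covers a residual load $r$ at cost
\begin{equation}
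h(r)=\max_{p\in P}\{p\cdot r-\pi_0(p)\},
\end{equation}
where the price set $P\subset\R^d$ is nonempty, compact and convex, and $\pi_0$ is continuous and convex on $P$. For example, suppose the network can make any net delivery in a compact convex set $N$, and imbalance costs $V$ per unit. Then $P=[-V,V]^d$ and $\pi_0(p)=\max_{w\in N}p\cdot w$. The pool of \cite{SW}, with a penalty in place of its balance constraint, has $d=1$, $Z_i=[0,G]$ and $N=\{0\}$.

The dispatch $g=(g_1,\dots,g_n)$ solves
\begin{equation}
c_b=\min_{g_i\in Z_i}J_b(g),\qquad J_b(g)=\sum\nolimits_i b_i(g_i)+h\Big(y-\sum\nolimits_i g_i\Big).
\end{equation}
To break ties, each generator also requests a schedule. The operator follows the requests if they jointly minimize $J_b$, and otherwise picks a minimizer by any fixed rule. We write $c=c_f$ for the minimal true cost, and $c^A$ for the minimal true cost when the generators in $A$ are idle. A dispatch is \emph{efficient} if $J_f(g)=c$.

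A settlement rule pays $t_i$ to generator $i$, whose profit is $t_i-f_i(g_i)$. Unless stated otherwise, an \emph{equilibrium} is a pure Nash equilibrium in bids and requests under complete information. The rule does not depend on the true costs.

Define the maximal as-bid profit at price $p$, and the dual function, by
\begin{equation}
\pi[b_i](p)=\max_{z\in Z_i}\{p\cdot z-b_i(z)\},\qquad L_b(p)=p\cdot y-\pi_0(p)-\sum\nolimits_i\pi[b_i](p).
\end{equation}
Weak duality gives $L_b\le c_b$ on $P$. Suppose a rule posts a price $\bar p\in P$, and write $t_i=b_i(g_i)+\Psi_i$. With $r=y-\sum_i g_i$, its total uplift is
\begin{equation}
\label{eq:U}
U=\sum\nolimits_i(t_i-\bar p\cdot g_i)+\ell_0=c_b+\sum\nolimits_i\Psi_i+\pi_0(\bar p)-\bar p\cdot y,
\end{equation}
where $\ell_0=h(r)+\pi_0(\bar p)-\bar p\cdot r\ge0$ is the lost opportunity cost of the network. We call the rule \emph{compensating} if $\Psi_i\ge\pi[b_i](\bar p)$ always holds, that is, if it covers all as-bid lost opportunity costs. Such a rule has
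\begin{equation}
U\ge\Gamma_b:=c_b-\max\nolimits_P L_b.
\end{equation}
CHP attains this bound, by letting $\bar p$ maximize $L_b$ and setting $\Psi_i=\pi[b_i](\bar p)$.

Finally, fix a norm on $\R^d$ whose unit ball contains every $Z_i$, and let
\begin{equation}
\Delta=\max\{(p-p')\cdot z:\ p,p'\in P,\ \|z\|\le1\}.
\end{equation}
This measures the size of one generator in money. In the pool we can take $\Delta=2VG$.

\head{Theorem 1}

1) For every $m\ge1$ and $V>2$, there is a two-period market with $2m$ generators and a bid profile whose dispatch has true cost $mV$, while $c\le2m$. This profile is an equilibrium under CHP, and under every rule that pays nothing to idle generators.

2) There is a two-period market with one generator in which no compensating rule has an efficient equilibrium if it guarantees $U\le\Gamma_b+\delta$ for all bids, with $\delta<\Delta/36$.
\vspace{0.1cm}

Part 1 applies to marginal pricing with make-whole payments, to pay-as-bid and to VCG. Hence a compensating rule whose equilibria always exist and are efficient must sometimes pay idle generators, and must sometimes pay more than the minimal uplift.

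\section{Strategic Behavior under Averaged Prices}
\label{sec:3}

Choose $\sigma\ge1$, $\epsilon\in(0,1]$, and a probability measure $\nu_i$ with full support on each $Z_i$. Let $\xi\in\R^d$ have density proportional to $e^{-\|\xi\|/\sigma}$, and let
\begin{equation}
p_b(\xi)\in\arg\max_{p\in P}\{L_b(p)+p\cdot\xi\}.
\end{equation}
This is the ordinary convex hull price for the load $y+\xi$, and it is unique for almost every $\xi$. \emph{Averaged convex hull pricing} (ACHP) posts $\bar p=\E\,p_b(\xi)$ and pays $t_i=b_i(g_i)+\Psi_i$, where
\begin{equation}
\label{eq:rule}
\Psi_i=\Pi_i+\beta_i,\qquad \Pi_i=\E\,\pi[b_i](p_b(\xi)),\qquad \beta_i=\frac{\epsilon}{n}\int_{Z_i}e^{-b_i(z)-\Pi_i}\,d\nu_i(z).
\end{equation}
Thus a generator receives $\bar p\cdot g_i$, its average lost opportunity cost, and a bonus of at most $\epsilon/n$ that rewards low offers on all its schedules. The loads $y+\xi$ are fictitious. The dispatch still serves $y$, and the payments are deterministic.

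\head{Lemma 1} ACHP is compensating. For all bids, $\Gamma_b\le2d\Delta$ and
\begin{equation}
\label{eq:uplift}
U\le\Gamma_b+\tfrac12\E\big[(p_b(\xi)-p_b(-\xi))\cdot\xi\big]+\epsilon\le\Gamma_b+\tfrac12\sigma d\Delta+\epsilon.
\end{equation}

The last bound on the extra uplift does not depend on $n$, and the middle term is small when prices respond little to the load. For $d=2$ and $\sigma=1$ the extra uplift is at most $\Delta+\epsilon$, which matches Theorem 1 up to a constant factor.

The next lemma is our main tool. It limits the effect of a change in the dual function on any convex function of the price, whatever the other bids are.

\head{Lemma 2} Let $L$ and $\phi\ge0$ be continuous on $P$. Let $p_0(\xi)$ maximize $L(p)+p\cdot\xi$ over $P$, and let $p_1(\xi)$ maximize $L(p)-\phi(p)+p\cdot\xi$. If $\chi:\R^d\to\R$ is convex and its subgradients have norm at most $\lambda$, then
\begin{equation}
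\E\,\chi(p_0)-\E\,\chi(p_1)\le\frac{\lambda}{\sigma}\,\E\,\phi(p_0).
\end{equation}

Under CHP, a generator that lowers an offer can lose more through the price than it gains. Lemma 2 excludes this for the as-bid profit under ACHP. In the rest of this section the other bids are fixed, and $\Psi_i$ is a function of $b_i$ alone.

\head{Lemma 3} If two bids satisfy $b_i\le b_i'+W$ on $Z_i$ for a constant $W\ge0$, then $\Psi_i(b_i')\le\Psi_i(b_i)+W$. This inequality is strict if $b_i<b_i'+W$ on a set of positive $\nu_i$-measure.
\vspace{0.1cm}

The as-bid cost of the rest of the system when generator $i$ produces $z$, and the saving due to this output, are
\begin{equation}
Q_i(z)=\min_{g_{-i}}\Big\{\sum_{j\ne i}b_j(g_j)+h\Big(y-z-\sum_{j\ne i}g_j\Big)\Big\},\qquad B_i(z)=Q_i(0)-Q_i(z).
\end{equation}
Both are Lipschitz because $h$ is. Hence $B_i^+=\max\{B_i,0\}$ is an admissible bid. The VCG rent of generator $i$ against the other bids is
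\begin{equation}
R_i=\max_{z\in Z_i}\{B_i(z)-f_i(z)\}\ge0.
\end{equation}

\head{Theorem 2} Under ACHP, the supremum of generator $i$'s profit is
\begin{equation}
\label{eq:best}
R_i+\Psi_i(B_i^+).
\end{equation}
A strategy attains it if and only if $b_i=B_i^+$ and the resulting schedule $g_i$ maximizes $B_i-f_i$.
\vspace{0.1cm}

If the others are truthful, then $R_i=c^{\{i\}}-c$, which is the maximal profit found in \cite{SW}. The second term in \eqref{eq:best} depends neither on $f_i$ nor on the schedule the generator obtains, so it does not distort production. Under CHP, by contrast, the uplift that a generator can extract may depend on its schedule. In part 2 of Theorem 1 it earns more by staying idle.

\section{Equilibria and Market Power Indices}
\label{sec:4}

Call $u_i=b_i(g_i)-f_i(g_i)$ the \emph{markup} of generator $i$, so that its profit is $u_i+\Psi_i$. The core of the market is
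\begin{equation}
\mathcal C=\Big\{u\in\R^n_{\ge0}:\ \sum\nolimits_{i\in A}u_i\le c^A-c\ \text{ for all }A\Big\}.
\end{equation}
A point of $\mathcal C$ is \emph{maximal} if no coordinate can be increased within $\mathcal C$. We now state the main result.

\head{Theorem 3} Under ACHP, the following hold in every market of Section \ref{sec:2}.

1) A dispatch arises in an equilibrium if and only if it is efficient. In particular, equilibria exist.

2) The markups of every equilibrium lie in $\mathcal C$. Every maximal point of $\mathcal C$ is the markup vector of an equilibrium.

3) In every equilibrium, each generator earns at least $\pi[f_i](\bar p)$, and $0\le c-L_f(\bar p)\le U$.
\vspace{0.1cm}

By part 3, no generator would gain at its true cost by selling a schedule of its own choice at $\bar p$. Moreover, $\bar p$ solves the CHP problem for the true costs to within $U$ in objective value. The requests are used only to construct equilibria. All equilibria are efficient under any tie-breaking rule.

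Part 2 gives an equilibrium meaning to the quantity $c^A-c$, on which the index of \cite{SW} is built. It bounds the total markup of $A$ in every equilibrium. The bound is attained for a single generator, because the vector with $u_i=c^{\{i\}}-c$ and zeros elsewhere lies in $\mathcal C$, below some maximal point. All generators can reach these markups in the same equilibrium if and only if
\begin{equation}
\sum\nolimits_{i\in A}(c^{\{i\}}-c)\le c^A-c\quad\text{for all }A.
\end{equation}
For pairs, this is the supermodularity inequality that \cite{SW} obtains with equal capacities.

\head{Remark} Both changes to CHP are needed. By Theorem 1, a small bonus alone is not enough. For averaging alone, take $\epsilon=0$, $d=1$, $y=2$ and $h(r)=3|r|$. Two generators with $Z_i=\{0,2\}$ have cost $2$ and bid it. Two generators with $Z_i=\{0,1,3\}$ have zero cost, but bid $b_i(1)=\infty$ and $b_i(3)=0$. All four have $R_i=u_i=0$ and $\pi[b_i]=\pi[B_i^+]$. They therefore attain \eqref{eq:best}, which remains an upper bound when $\epsilon=0$. This equilibrium costs $2$, while $c=0$.
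\vspace{0.1cm}

Theorem 3 assumes complete information, and $c^A-c$ depends on costs that the operator cannot see. The next bound holds for all bids, and shows that the observed uplift is itself an index of the harm done by market power.

\head{Theorem 4} Let $\sigma>2$. Partition the generators into coalitions such that $\|\sum_{i\in A}z_i\|\le1$ for every coalition $A$ and all $z_i\in Z_i$. For any bids, let $\mathrm{Reg}_A$ be the change in the joint profit of $A$ under ACHP if its members alone switch to their true costs. Then
\begin{equation}
a\big(J_f(g)-L_f(\bar p)\big)\le a'U+\sum\nolimits_A\mathrm{Reg}_A,
\end{equation}
where $a=(1-1/\sigma)(1-2/\sigma)$ and $a'=1/\sigma+\sigma/(\sigma-2)$.
\vspace{0.1cm}

Singletons always satisfy the size condition, and the operator need not know the partition. Suppose each coalition knows its own costs and the bid format allows it to report them. Then the expectation of $\mathrm{Reg}_A$ is nonpositive in every mixed, coarse correlated or Bayes--Nash equilibrium among the coalitions, as in the usual smoothness argument \cite{RST}. Recall that $L_f(\bar p)\le c$, and note that $a'/a<2$ for $\sigma\ge10$. For such $\sigma$, the expected excess cost is at most twice the expected uplift, and hence at most $(4+\sigma)d\Delta+2\epsilon$ for any number of generators.

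\section{Concluding Remarks}
\label{sec:5}

With general cost bids, minimal uplift and efficient pure equilibria are incompatible. A bounded amount of extra uplift removes the conflict without changing the dispatch problem. The result has limits. Markups remain, and the equilibria of Theorem 3 may involve offers below cost on rejected schedules. For restricted bid formats and incomplete information we obtain only the bound of Theorem 4. We leave open whether the factor $d$ in \eqref{eq:uplift} is necessary, and how best to compute the averages in large systems.

\begin{thebibliography}{99}
\bibitem{HR} W. W. Hogan and B. J. Ring, ``On minimum-uplift pricing for electricity markets,'' working paper, 2003.
\bibitem{GHP} P. R. Gribik, W. W. Hogan, and S. L. Pope, ``Market-clearing electricity prices and energy uplift,'' working paper, 2007.
\bibitem{Schiro} D. A. Schiro, T. Zheng, F. Zhao, and E. Litvinov, ``Convex hull pricing in electricity markets: Formulation, analysis, and implementation challenges,'' \emph{IEEE Trans. Power Syst.}, vol. 31, 2016.
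\bibitem{SW} J. Sun and C. Wu, ``Market power in convex hull pricing,'' arXiv:2002.07595, 2020.
\bibitem{BE} C. Byers and B. Eldridge, ``Auction designs to increase incentive compatibility and reduce self-scheduling in electricity markets,'' arXiv:2212.10234, 2022.
\bibitem{KK} O. Karaca and M. Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' arXiv:1811.09646, 2018.
\bibitem{BO} M. Beck and M. Ott, ``Nash equilibria of sealed-bid combinatorial auctions,'' working paper, 2014.
\bibitem{MW} P. Milgrom and M. Watt, ``A Walrasian mechanism with markups for nonconvex markets,'' \emph{Rev. Econ. Stud.}, accepted 2025.
\bibitem{RT} M. Rasouli and D. Teneketzis, ``Electricity pooling markets with strategic producers possessing asymmetric information II: Inelastic demand,'' arXiv:1404.5539, 2014.
\bibitem{PW} D. P\'erez-Castrillo and D. Wettstein, ``Choosing wisely: A multibidding approach,'' \emph{Amer. Econ. Rev.}, vol. 92, 2002.
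\bibitem{BW} B. D. Bernheim and M. D. Whinston, ``Menu auctions, resource allocation, and economic influence,'' \emph{Quart. J. Econ.}, vol. 101, 1986.
\bibitem{Tab} A. Tabarrok, ``The private provision of public goods via dominant assurance contracts,'' \emph{Public Choice}, vol. 96, 1998.
\bibitem{FILRS} M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, ``The price of anarchy in large games,'' in \emph{Proc. STOC}, 2016.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.
\bibitem{RST} T. Roughgarden, V. Syrgkanis, and \'E. Tardos, ``The price of anarchy in auctions,'' arXiv:1607.07684, 2016.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, 1969.
\end{thebibliography}

\section*{Appendix}

\subsection{Proof of Theorem 1}

\emph{Part 1.} Let $y=(m,m)$. There are $m$ generators with $Z_i=\{0,(1,0)\}$ and $m$ with $Z_i=\{0,(0,1)\}$, and each has cost $1$ when it runs. Let $\pi_0=0$ and
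\[
P=\{p\in[-2V,2V]^2:\ p_1+p_2\le V\}.
\]
In words, a flat import over both periods costs $V$ per unit, and imbalance costs $2V$. Running every generator gives $c\le2m$, while the idle dispatch costs $h(y)=mV$.

Let all generators bid $3V$, except possibly one, which makes an arbitrary bid. By symmetry, suppose it serves the first period. At $p=(-V,2V)\in P$ we have $b_j(z)>p\cdot z$ for every $j$ and every nonzero $z\in Z_j$. Hence, for $g\ne0$,
\[
J_b(g)\ge p\cdot y+\sum\nolimits_j\big(b_j(g_j)-p\cdot g_j\big)>mV.
\]
So all generators stay idle. Also $L_b(p)=mV$, so $\Gamma_b=0$ and CHP pays no uplift. Under all the rules in question, every profit is zero before and after the deviation.

\emph{Part 2.} Let $y=(2,2)$, $Z_1=\{0,3\}^2$, $P=[0,1]^2$ and $\pi_0=0$, so that $h(r)=r_1^++r_2^+$. The norm $\max\{|z_1|,|z_2|\}/3$ gives $\Delta=6$. The generator has only a start up cost, equal to $4-\eta$. Since $\delta<1/6$, we may fix this cost with $\eta>0$ and $2\eta+6\delta<1$. Thus the true cost in the example depends on $\delta$, but not on the rule. The only efficient schedule is $(3,3)$.

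Write $s=\bar p_1+\bar p_2$. By \eqref{eq:U}, the uplift guarantee says that
\begin{equation}
\label{eq:delta}
\Psi_1-2s+L_b(p)\le\delta\quad\text{for all }p\in P.
\end{equation}

Take any bid under which $(3,3)$ is dispatched, and write $b_1(3,3)=4-W$. Optimality of the dispatch gives $W\ge0$ and $b_1(3,0),b_1(0,3)\ge2-W$. Hence $L_b(2/3,2/3)=8/3-W$. Compensation gives $\Psi_1\ge3s-4+W$. Eliminating $s$ from \eqref{eq:delta} yields $\Psi_1\le W+3\delta$, so the profit is at most $\eta+3\delta$.

Now take the bid $b_1(3,0)=b_1(0,3)=2+\eta$ and $b_1(3,3)=6$. The generator stays idle, and $L_b(1,1)=3+\eta$. Compensation gives $\Psi_1\ge3s/2-2-\eta$. Eliminating $s$ shows that the profit is $\Psi_1\ge1-\eta-3\delta>\eta+3\delta$. So no equilibrium dispatches $(3,3)$.

\subsection{Proof of Lemma 1}

Jensen's inequality gives $\Pi_i\ge\pi[b_i](\bar p)\ge0$. Hence ACHP is compensating and $0\le\beta_i\le\epsilon/n$. Applying Jensen's inequality to $\pi_0$ in \eqref{eq:U} gives
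\[
U\le c_b-\E\,L_b(p_b(\xi))+\epsilon.
\]
Let $p^*$ maximize $L_b$ on $P$. By the definition of $p_b(\xi)$,
\[
L_b(p^*)-L_b(p_b(\xi))\le(p_b(\xi)-p^*)\cdot\xi.
\]
Since $\xi$ is symmetric, taking expectations yields the first inequality in \eqref{eq:uplift}. The second holds because $\|\xi\|$ has a gamma distribution with mean $\sigma d$.

The bound on $\Gamma_b$ is standard. Let $S_i$ be the set of maximizers in $\pi[b_i](p^*)$, so that the subdifferential of $\pi[b_i]$ at $p^*$ is $\operatorname{conv}S_i$. Optimality of $p^*$ gives $y=r+\sum_i\bar z_i$ with $\bar z_i\in\operatorname{conv}S_i$ and $h(r)=p^*\cdot r-\pi_0(p^*)$. By the Shapley--Folkman lemma \cite{Starr}, the $\bar z_i$ can be chosen, with the same sum, so that all but at most $d$ of them lie in $S_i$. Hence there are $z_i\in S_i$ for which $w=\sum_i(\bar z_i-z_i)$ has $\|w\|\le2d$. If $p'$ attains the maximum in $h(r+w)$, then
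\[
\Gamma_b\le J_b(z)-L_b(p^*)=h(r+w)-h(r)-p^*\cdot w\le(p'-p^*)\cdot w\le2d\Delta.
\]

\subsection{Proof of Lemma 2}

Let $C_0(\xi)$ and $C_1(\xi)$ be the optimal values of the two problems. They are convex and Lipschitz, and each maximizer is a subgradient. Hence $p_j=\nabla C_j$ almost everywhere. Using each maximizer in the other problem gives
\begin{equation}
\label{eq:sandwich}
0\le\phi(p_1)\le C_0-C_1\le\phi(p_0).
\end{equation}
It is therefore enough to prove that, for convex Lipschitz functions $C_0\ge C_1$,
\begin{equation}
\label{eq:compare}
\E\big[\chi(\nabla C_0)-\chi(\nabla C_1)\big]\le\frac{\lambda}{\sigma}\,\E[C_0-C_1].
\end{equation}

Suppose first that $C_0$, $C_1$ and $\chi$ are smooth with bounded second derivatives. Put $w=C_0-C_1\ge0$ and $v(\xi)=\nabla\chi(\nabla C_0(\xi))$. Then $\|v\|\le\lambda$, and
\[
\operatorname{div}v=\operatorname{tr}\big(\nabla^2\chi(\nabla C_0)\,\nabla^2C_0\big)\ge0,
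\]
because both matrices are positive semidefinite. Let $\rho$ be the density of $\xi$. It is Lipschitz, and the triangle inequality gives $|v\cdot\nabla\rho|\le\|v\|\rho/\sigma$ almost everywhere. By convexity of $\chi$ and integration by parts,
\[
\int\big(\chi(\nabla C_0)-\chi(\nabla C_1)\big)\rho
\le\int(v\cdot\nabla w)\rho
=-\int w\,(\rho\operatorname{div}v+v\cdot\nabla\rho)
\le\frac{\lambda}{\sigma}\int w\rho.
\]
There is no boundary term, since $v$ is bounded, $w$ grows at most linearly and $\rho$ decays exponentially.

In general, convolve the three functions with a smooth probability kernel of compact support. This preserves convexity, the gradient bounds and the order $C_0\ge C_1$, and it makes the second derivatives bounded. As the support shrinks to $0$, the functions converge uniformly. The gradients of the smoothed $C_j$ stay bounded and converge almost everywhere. Dominated convergence gives \eqref{eq:compare}.

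\subsection{Proof of Lemma 3}

Let $L$ be the dual function when generator $i$ bids $b_i'$, and let $\phi=\pi[b_i]-\pi[b_i']+W\ge0$. Up to a constant, $L-\phi$ is the dual function when it bids $b_i$. The subgradients of $\chi=\pi[b_i]$ lie in $\operatorname{conv}Z_i$, so Lemma 2 applies with $\lambda=1$. Since $\sigma\ge1$,
\[
\Pi_i(b_i)=\E\,\chi(p_1)\ge\E\,\chi(p_0)-\E\,\phi(p_0)=\Pi_i(b_i')-W.
\]
Put $x=\Pi_i(b_i)$ and $x'=\Pi_i(b_i')-W\le x$, and let
\[
I=\frac{\epsilon}{n}\int e^{-b_i}\,d\nu_i,\qquad I'=\frac{\epsilon}{n}\int e^{-b_i'-W}\,d\nu_i\le I.
\]
The number $I'e^{-x'}$ is the bonus of the bid $b_i'$, so it is at most $1$. Hence $s\mapsto s+I'e^{-s}$ is nondecreasing for $s\ge x'$, and
\[
\Psi_i(b_i')-W=x'+I'e^{-x'}\le x+I'e^{-x}\le x+Ie^{-x}=\Psi_i(b_i).
\]
If $b_i<b_i'+W$ on a set of positive measure, then $I'<I$ and the last inequality is strict.

\subsection{Proof of Theorem 2}

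Under any bid $b_i$, the dispatched schedule $g_i$ maximizes $B_i-b_i$. Let $W\ge0$ be the maximal value. Then $B_i\le b_i+W$, and since $b_i\ge0$, also $B_i^+\le b_i+W$. By Lemma 3, the profit satisfies
\[
b_i(g_i)+\Psi_i(b_i)-f_i(g_i)\le B_i(g_i)-f_i(g_i)+\Psi_i(B_i^+)\le R_i+\Psi_i(B_i^+).
\]

Suppose that equality holds throughout. Then $g_i$ maximizes $B_i-f_i$, and the set $\{b_i+W>B_i^+\}$ is $\nu_i$-null. This set is relatively open in $Z_i$ by lower semicontinuity, so it is empty. Evaluating at $z=0$ gives $W=0$, and thus $b_i=B_i^+$. Conversely, if $b_i=B_i^+$, then $W=0$ and the first inequality is an equality. The second is an equality when $g_i$ maximizes $B_i-f_i$.

It remains to approach the bound without relying on ties. If $R_i>0$, let $z^*$ maximize $B_i-f_i$, so that $z^*\ne0$ and $B_i(z^*)>0$. Bid $B_i^+$, lowered by a small $\eta>0$ at the single point $z^*$. Every optimal dispatch then assigns $z^*$ to generator $i$, and Lemma 3 gives $\Psi_i\ge\Psi_i(B_i^+)$. If $R_i=0$, bid $B_i^++\eta$ on all nonzero schedules. The generator then stays idle, and Lemma 3 gives $\Psi_i\ge\Psi_i(B_i^+)-\eta$. Both bids are admissible, and in each case the profit is at least $R_i+\Psi_i(B_i^+)-\eta$.

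\subsection{Proof of Theorem 3}

\emph{Properties of an equilibrium.} By Theorem 2, every $i$ has $b_i=B_i^+$, and $g_i$ maximizes $B_i-f_i$. Since $g_i$ also maximizes $B_i-B_i^+$, whose maximum is $0$, we have $b_i(g_i)=B_i(g_i)$. Thus $u_i=R_i\ge0$ and $B_i\le f_i+u_i$. The right side is nonnegative, so
\begin{equation}
\label{eq:envelope}
b_i\le f_i+u_i\quad\text{on }Z_i.
\end{equation}
For any set $A$, let the dispatch $z$ attain $c^A$. Then
\[
J_f(g)+\sum\nolimits_i u_i=J_b(g)\le J_b(z)\le c^A+\sum\nolimits_{i\notin A}u_i.
\]
Taking $A=\emptyset$ shows that $g$ is efficient. The other sets then show that $u\in\mathcal C$.

By \eqref{eq:envelope} and Lemma 1, $\pi[f_i](\bar p)\le u_i+\pi[b_i](\bar p)\le u_i+\Psi_i$, which is the profit of generator $i$. Consequently
\[
0\le c-L_f(\bar p)=\sum\nolimits_i\big(\pi[f_i](\bar p)+f_i(g_i)-\bar p\cdot g_i\big)+\ell_0\le U.
\]

\emph{Construction of an equilibrium.} Let $g$ be efficient and let $u$ be maximal in $\mathcal C$. Such a point exists because $\mathcal C$ is compact and contains $0$. Put $K=c+\sum_i u_i$. Following \cite{BW}, start from the bids $b_i^0(z)=f_i(z)+u_i$ for $z\ne0$. We claim that these bids have the following property.

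\vspace{0.1cm}
$(*)$ The minimum of $J_b$ is $K$, it is attained at $g$, and each generator is idle in some minimizer.
\vspace{0.1cm}

If $g_i=0$, then $c^{\{i\}}=c$ and $u_i=0$. Hence $J_{b^0}(g)=K$. A dispatch whose set of idle generators is $A$ has bid cost at least $c^A+\sum_{j\notin A}u_j\ge K$. By maximality, each $i$ belongs to a set $A$ with $\sum_{j\in A}u_j=c^A-c$. A dispatch attaining this $c^A$ leaves $i$ idle and has bid cost at most $K$. This proves the claim.

Now, for $i=1,\dots,n$ in turn, replace $b_i$ by $B_i^+$, computed from the current bids of the others. Whenever $(*)$ holds, we have $Q_i(0)=K$ and $b_i+Q_i\ge K$, so
\begin{equation}
\label{eq:lower}
B_i^+\le b_i.
\end{equation}
Thus the replacement does not raise the cost of any dispatch. It keeps every cost at least $K$, because $B_i^++Q_i\ge K$. So it preserves $(*)$.

After step $i$, the value $Q_i(0)$ stays equal to $K$ and the other values of $Q_i$ can only fall. Hence $B_i$ can only rise, and the final bids satisfy $b_i\le B_i^+$. Together with \eqref{eq:lower}, this gives $b_i=B_i^+$ for all $i$ simultaneously.

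Since $b\le b^0$ and $J_b(g)=J_{b^0}(g)$, we have $b_i(g_i)=f_i(g_i)+u_i$. Since $g$ minimizes $J_b$, we also have $B_i(g_i)=b_i(g_i)$, as in the first part. Finally $B_i\le b_i\le f_i+u_i$, so $g_i$ maximizes $B_i-f_i$. Let each generator request $g_i$. The operator dispatches $g$, the markups are $u$, and every strategy is a best response by Theorem 2.

\subsection{Proof of Theorem 4}

If $J_f(g)=\infty$, then some $\mathrm{Reg}_A$ is $+\infty$ and there is nothing to prove. Otherwise, fix a coalition $A$, and put $\kappa=1/\sigma$ and $g_A=\sum_{i\in A}g_i$. The true and as-bid lost opportunity costs of $A$ are
\[
\ell(p)=\sum_{i\in A}\big(\pi[f_i](p)+f_i(g_i)\big)-p\cdot g_A,\qquad
\tilde\ell(p)=\sum_{i\in A}\big(\pi[b_i](p)+b_i(g_i)\big)-p\cdot g_A.
\]
Both are nonnegative and convex, with subgradients of norm at most $2$. For $j,k\in\{0,1\}$, let $p_{jk}(\xi)$ and $C_{jk}(\xi)$ be the maximizer and the value of
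\[
\max_{p\in P}\big\{L_b(p)+\tilde\ell(p)-j\ell(p)-k\tilde\ell(p)+p\cdot\xi\big\}.
\]
Then $p_{01}=p_b$, and $p_{10}$ is the convex hull price after $A$ switches to its true costs. Define
\[
X=\E\,\ell(p_{00}),\qquad Y=\E\,\tilde\ell(p_{00}),\qquad \Lambda=\E\,\ell(p_{01}),\qquad T=\E\,\tilde\ell(p_{01}).
\]
With $\beta_A=\sum_{i\in A}\beta_i$, the uplift paid to $A$ is $T+\beta_A$. A truthful generator earns at least its $\Pi_i$, whatever its schedule. Hence
\[
\mathrm{Reg}_A\ge\E\big[\ell(p_{10})+p_{10}\cdot g_A\big]-\E[p_{01}\cdot g_A]-T-\beta_A.
\]
Apply Lemma 2 from $p_{00}$ to $p_{10}$ with $\chi(p)=\ell(p)+p\cdot g_A$, and from $p_{00}$ to $p_{01}$ with $\chi(p)=-p\cdot g_A$. In both cases $\lambda=1$, and we obtain
\begin{equation}
\label{eq:reg}
\mathrm{Reg}_A\ge(1-\kappa)(X+Y)-Y-T-\beta_A.
\end{equation}

Next, apply Lemma 2 with $\lambda=2$, from $p_{00}$ to $p_{01}$ with $\chi=\tilde\ell$, and from $p_{01}$ to $p_{11}$ with $\chi=\ell$. This gives
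\[
T\ge(1-2\kappa)Y,\qquad \E\,\ell(p_{11})\ge(1-2\kappa)\Lambda.
\]
Three uses of \eqref{eq:sandwich} now give
\[
X+Y\ge\E[C_{00}-C_{11}]=\E[C_{00}-C_{01}]+\E[C_{01}-C_{11}]\ge T+(1-2\kappa)\Lambda.
\]
Substituting in \eqref{eq:reg}, we find $\mathrm{Reg}_A\ge a\Lambda-a'T-\beta_A$. Jensen's inequality gives $\Lambda\ge\ell(\bar p)$, and $a'\ge1$. Therefore
\[
a\,\ell(\bar p)\le a'(T+\beta_A)+\mathrm{Reg}_A.
\]
Sum over the coalitions and add $a\ell_0\le a'\ell_0$. The left side becomes $a(J_f(g)-L_f(\bar p))$, and the right side becomes $a'U+\sum_A\mathrm{Reg}_A$.

\end{document}
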